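# Optimal Power Allocation over Multiple Identical Gilbert-Elliott Channels Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter splits its power equally over a chosen subset of $N$ identical Gilbert-Elliott channels. It earns a reward on each good channel it uses, pays a penalty on each bad one, and learns the states of the used channels. Earlier work described the optimal discounted policy by thresholds for two and three channels, and expected its structure to be derivable for larger $N$. We show that in general no exact algorithmic description exists. For a family of rational, ergodic, weakly positively correlated channels, every sufficiently small rational discount factor and every sufficiently large $N$, we construct rational rewards and penalties that satisfy all assumptions of the model and for which no optimal policy is computable. The system is fixed, and the only input is a rational belief vector. For the same systems, membership in a decision region and comparison of the value with a rational number are undecidable. The results concern exact optimality under specially tuned rewards.

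## I. Introduction

A transmitter with several fading channels must decide how widely to spread its power. Concentrating it raises the rate on the chosen channels. Spreading it lowers the risk and reveals more channel states. When the channels have memory, this is a partially observable Markov decision process (POMDP).

We consider the model of Li, Tang and Krishnamachari [1], with $N$ independent and identical two-state channels and equal power on the channels in use. The model is symmetric, and every use of a channel reveals its state. Unused channels forget their past geometrically. Apart from the transition probabilities and the discount factor, a system is given by just $2N$ numbers. It is natural to hope for an exact solution.

Several results support this hope. Threshold structures for two channels are given in [2] and, with penalties, in [3]. The paper [1] treats three channels and anticipates a mathematical derivation of the structure for $N>3$. When the number of channels used per slot is fixed and the correlation is positive, the myopic round-robin rule of [4] is optimal for every $N$ [5], [6]. Recent work on partially observed bandits with several actions per arm turns to heuristics [7].

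The known negative results concern richer models. General restless bandits are PSPACE-hard [8]. General POMDPs are undecidable, also under discounting [9], and emptiness is undecidable even for a fixed probabilistic automaton with a variable initial distribution [10]. The exact long-run average value of ergodic unobservable MDPs is undecidable [11]. The undecidability proofs store a computation in products of specially designed transition matrices. In [1] there is a single $2\times2$ matrix, which the transmitter cannot control, so those proofs do not apply.

In this paper we show that the model of [1] can nevertheless carry out arbitrary computations. We take rational transition probabilities $\lambda_1=1/4$ and $\lambda_0$ slightly below $1/4$, a sufficiently small rational discount factor, and any sufficiently large $N$. Our contributions are the following.

1. We show that the rewards can be chosen so that the difference between two actions, evaluated under a fixed finite-state rule, is exactly a prescribed polynomial in the beliefs (Lemma 6). The polynomial is a fixed linear form plus an arbitrary small multilinear term vanishing at the origin.
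2. We construct a fixed rational system with an undecidable decision region and an undecidable value threshold problem (Theorem 1).
3. We prove that this system has no computable optimal policy, however ties are broken (Theorem 2).

The computation is stored in the times elapsed since the channels last failed. The idea of storing counters in differences of clocks and checking them by linear constraints comes from timed automata [12], [13]. The channel list that we use is the one of [4]–[6]. The main new step is to make a symmetric reward table enforce the clock constraints exactly.

## II. Problem Formulation

### A. Channel model and assumptions

Each channel is good in the next slot with probability $\lambda_1$ if it is good now, and with probability $\lambda_0$ otherwise, where $0<\lambda_0<\lambda_1<1$. Put $\sigma=\lambda_1-\lambda_0$.

An action $\alpha\in\{0,1\}^N$ selects the channels to use, and their number $k$ is its *width*. Each used channel earns $R_k$ if good and loses $C_k$ if bad. Its state is then revealed. The table $(R_k,C_k)_{k=1}^N$ is *admissible* if

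- $R_k>C_k>0$;
- $R_k$ and $C_k$ are strictly decreasing;
- $kR_k$ and $kC_k$ are strictly increasing.

These are the assumptions of [1].

### B. Formulation of the partially observable Markov decision problem

The belief $p_j$ is the conditional probability that channel $j$ is good. It becomes $\lambda_1$ or $\lambda_0$ if the channel is used, and $T(p_j)=\lambda_0+\sigma p_j$ otherwise. Let $\omega$ be the fixed point of $T$. A channel has *age* $t$ if it was last observed $t$ slots ago and was then bad. Its belief is $T^t(0)=\omega(1-\sigma^t)$.

We parametrize the table by
$$R_k=(1-\lambda_1)a_k+b_k/k,\qquad C_k=\lambda_1a_k-b_k/k,\tag{1}$$
and set $a_0=1$, $b_0=0$. The expected immediate reward of an action of width $k$ is
$$g_\alpha(\mathbf p)=b_k+a_k\sum_{j:\alpha_j=1}(p_j-\lambda_1).\tag{2}$$
With discount factor $\beta$, the value function satisfies
$$V=\max_\alpha V_\alpha,\qquad V_\alpha(\mathbf p)=g_\alpha(\mathbf p)+\beta\,\mathbb E_\alpha V(\mathbf p'),$$
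where $\mathbf p'$ is the next belief. The decision region of $\alpha$ is $\Phi_\alpha=\{\mathbf p:V_\alpha(\mathbf p)=V(\mathbf p)\}$.

A *computable optimal policy* is an algorithm that, given any rational $\mathbf p\in[0,1]^N$, returns an action $\alpha$ with $\mathbf p\in\Phi_\alpha$.

## III. Structure of the Optimal Policy

### A. Properties of the value function

In this subsection assume $\beta\sigma\le1/2$ and $4\beta\sigma<a_k\le1$ for all $k$.

**Lemma 1.** $V$ is symmetric and $2$-Lipschitz in each coordinate. Each continuation term $\beta\,\mathbb E_\alpha V$ is $2\beta\sigma$-Lipschitz in each coordinate.

*Proof.* Apply value iteration from zero, which preserves symmetry. Suppose an iterate is $2$-Lipschitz in each coordinate. Its continuation term is affine in a used coordinate, with slope at most $2\beta\sigma$ in absolute value. It depends on an unused coordinate only through $T$, which gives the same bound. The next iterate therefore has Lipschitz constant at most $1+2\beta\sigma\le2$. ∎

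For a belief $\mathbf x$ sorted in nonincreasing order, let $V_k$ and $g_k$ refer to the action that uses the first $k$ channels.

**Lemma 2.** An optimal action never uses a channel while omitting one of larger belief. Moreover,
$$|(V_k-V_{k-1})-(g_k-g_{k-1})|\le2\beta\sigma .$$

*Proof.* Suppose $j$ is used, $i$ is not, and $p_i>p_j$. By symmetry, exchanging the two channels is the same as exchanging the two beliefs. This gains $a_k(p_i-p_j)$ immediately and changes the continuation term by at most $4\beta\sigma(p_i-p_j)$.

For the second claim, observing channel $k$ changes its next belief by at most $\sigma$. Now apply Lemma 1. ∎

### B. A family of reward tables

Fix integers $n\ge d\ge2$ and put $\nu=n+d$. Fix a rational $0<\sigma\le1/(100\nu)$, and set
$$\lambda_1=\lambda=\tfrac14,\qquad\lambda_0=\lambda-\sigma,\qquad\lambda'=T(\lambda)=\lambda-\tfrac34\sigma .$$
Call the beliefs $\lambda$ and $\lambda'$ *high*. Call a belief *low* if it lies in
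$$T([\lambda_0,\lambda'])=[\lambda'-\sigma^2,\ \lambda'-\tfrac34\sigma^2].$$
In particular, $\omega$ is low.

Our tables will offer a choice between two widths $J<K$. After either choice the transmitter keeps using its good channels, whose number falls by a factor of about four per slot. At certain marked widths it also tries one extra channel. The marks will act like independent coin tosses, and we first choose the probabilities of these coins.

Given $\rho_1,\dots,\rho_L$, let $r_t$ be independent Bernoulli$(\rho_t)$ variables. Let $\tau_j$ be the time of the $j$th one, or $\infty$ if there is none. For $1\le e\le\nu$ and $t\le L+1$ define
$$\psi_{t,e}(\mathbf v)=\mathbb E\sum_{\substack{I\subseteq\{1,\dots,\nu\},\ |I|=e\\ \tau_{\max I}<t}}\ \prod_{j\in I}(4\sigma)^{\tau_j}v_j .$$
Given $\rho'_{d+1},\dots,\rho'_\nu$, put $\tau'_1=\dots=\tau'_d=0$. Let $\tau'_{d+j}$ be the time of the $j$th one among independent Bernoulli$(\rho'_t)$ variables, $d<t\le\nu$. Write $z=\beta\sigma$ and $z^\infty=0$.

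**Lemma 3.** There are $L\ge\nu$ and rational $\rho_1,\dots,\rho_L\in(0,\frac12)$ such that, for each $e$, the $\psi_{t,e}$ span the homogeneous multilinear polynomials of degree $e$. For all sufficiently small $\beta$ there are then $\rho'_t\in(0,\frac12)$ with
$$\mathbb Ez^{\tau'_j}=\mathbb Ez^{\tau_j}\qquad(d<j\le\nu).\tag{3}$$

*Proof.* Note that $\psi_{t,e}$ is a polynomial in $\rho_1,\dots,\rho_{t-1}$. Suppose $\rho_1,\dots,\rho_{t_0}<1$ have been chosen, and a nonzero linear functional $\mathcal L$ annihilates all $\psi_{t,e}$ with $t\le t_0+1$. We claim that some extension of the sequence gives $\mathcal L\psi_{t,e}\ne0$ for some $t$.

Suppose not. Extend the sequence by ones at times $t_0<t_1<\dots<t_\nu$ and zeros elsewhere, and take $t=t_\nu+1$. Then $\psi_{t,e}$ is multilinear in the numbers $(4\sigma)^{t_j}$. Each $t_j$ can be varied independently over two values, so $\mathcal L$ annihilates every coefficient. For $|I|=e$, the coefficient of $\prod_{j\in I}(4\sigma)^{t_j}$ is
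$$\sum_{i\ge0}\Pr[r_1+\dots+r_{t_0}=i]\prod_{j\in I}v_{i+j},$$
where we set $v_j=0$ for $j>\nu$. The term $i=0$ has positive weight. Downward induction on $\max I$ gives $\mathcal L=0$, a contradiction.

By continuity the extension can be taken with entries below one. Repeating the argument makes all the spans full. This condition is the nonvanishing of a polynomial in $\rho$, so it also holds at a rational point of $(0,\frac12)^L$.

For $j>d$ both $\tau_j$ and $\tau_j'$ are at least $j$. Dividing (3) by $z^j$ therefore gives polynomial equations, which at $z=0$ read $\rho'_{d+1}\cdots\rho'_j=\rho_1\cdots\rho_j$. These have a solution in $(0,\frac12)^{n}$ with a nonsingular triangular Jacobian. The implicit function theorem completes the proof. ∎

Fix these sequences, with a rational $\beta\le\sigma^2/1000$ for which (3) holds. For large $N$, let $H$ be the largest multiple of the common denominator of the $\rho_t$ with $H^{10}+2H^7+\nu\le N$. Put
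$$D=2H^7,\qquad K=N-n,\qquad J=K-d-D,$$
so that $H^{10}\le J\le2H^{10}$. From now on $N$ is sufficiently large, and $O(\cdot)$ and $o(\cdot)$ refer to $H\to\infty$ with all earlier constants fixed. A quantity is *negligible* if it is $O(H^{-i})$ for every $i$.

*Windows.* Define
$$\mu_1=\lambda J+D,\qquad\mu_t=\lambda^tJ+\lambda^{t-2}\lambda'D\ \ (t\ge2),\qquad\mu'_t=\lambda^t(J+D).$$
For $1\le t\le L+1$, the windows $W_t$ and $W'_t$ consist of the integers within $H^6$ of $\mu_t$ and $\mu'_t$. Each difference $\mu_t-\mu'_t$ is a positive constant multiple of $D$, at most $3D/4$. The windows are therefore disjoint and lie below $J$.

*Marks.* To mark a window with density $\rho$, mark those of its elements, except the last, whose residue modulo $H$ is one of $0,2,\dots,2(\rho H-1)$. For $t\le L$, mark $W_t$ with density $\rho_t$. For $d<t\le\nu$, mark $W'_t$ with density $\rho'_t$ rounded down to a multiple of $1/H$. No two marks are adjacent.

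*Prices.* Let
$$c_k=\begin{cases}\lambda'-\sigma^2/8,&k\text{ marked},\\ \lambda'-9\sigma^2/8,&k-1\text{ marked},\\ \lambda'-5\sigma^2/8,&\text{other }k\le J,\\ \lambda-2\sigma,&J+D/2<k\le K,\\ \lambda+2\sigma,&\text{other }k>J.\end{cases}$$

Call $k$ *special* if it lies in a window or exceeds $J$. Put $\delta_k=1/(2\mu)$ in a window with center $\mu$, $\delta_k=1/(2J)$ for $k>J$, and $\delta_k=H^{-11}$ otherwise. A *correction* is a vector $(\epsilon_k)$ supported on the special indices. It is *small* if all $|\epsilon_k|\le\sigma^2/100$. The table is given by (1) with
$$a_k=1-\sum_{i\le k}\delta_i,\qquad b_k=\sum_{i\le k}(\lambda-c_i+\epsilon_i).$$
We have $a_k=1-O(1/H)$. With zero correction, $b_k=b_*k$ for every unmarked $k\le J$, where $b_*=\frac34\sigma+\frac58\sigma^2$.

**Lemma 4.** Every small correction gives an admissible table.

*Proof.* Put $\bar b_k=b_k/k$. Then $\bar b_k=b_*+O(H^{-3})$, with $\bar b_k=b_*$ below the lowest window. Also
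$$\bar b_k-\bar b_{k-1}=(b_k-b_{k-1}-\bar b_{k-1})/k .$$
For nonspecial $k$ this is $O(H^{-13})$. For special $k$ it is at most $4\sigma/k\le9\sigma\delta_k$ in absolute value. In both cases its absolute value is below $\delta_k/10$, so $R_k$ and $C_k$ strictly decrease.

Since $k\delta_k\le\frac12+o(1)$, the increments of $ka_k$ are at least $\frac12-o(1)$. Those of $b_k$ are at most $3\sigma$ in absolute value. Hence $kR_k$ and $kC_k$ strictly increase. Finally, $R_k$ and $C_k$ are within $\sigma$ of $\frac34$ and $\frac14$. ∎

### C. Prescribing the advantage of one action

The *reference rule* keeps the channels in a list. After each slot, those just seen good move to the front and those just seen bad move to the back. The others keep their order. Let $m$ be the number of channels seen good in the last slot. Let $m'$ be the number seen good one slot earlier and not used since. Put
$$k^*=\min(m+m',J),\quad\text{increased by one if this number is marked.}$$
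The rule uses the first $K$ channels if $m>K-d$, and the first $k^*$ channels otherwise.

Let $V^0$ be its value. Let $V_k^0$ be the value of using width $k$ once and then following the rule. The rule has finitely many states. For a given initial list and given $m,m'$, these values are therefore multilinear in the initial beliefs and linear in the table. Their coefficients are computable rationals when the table is rational.

Start with $m=K-d$ channels of belief $\lambda$ and with $m'=0$. Follow these by a *queue* of $\nu$ channels with beliefs $\omega(1-v_j)$, where $\mathbf v\in[0,1]^\nu$. Define the advantage
$$A(\mathbf v)=V^0_K-V^0_J,$$
and the positive constants
$$\zeta=1+\frac{\beta b_*}{1-\beta\lambda},\qquad\gamma_j=\omega\zeta\,(1-\mathbb Ez^{\tau_j})\quad(j\le d).$$

**Lemma 5.** The following hold up to polynomials with negligible coefficients.

(i) With zero correction, $A(\mathbf v)-A(\mathbf 0)+\sum_{j\le d}\gamma_jv_j$ has degree at most two. Its linear coefficients are $O(H^{-1})$ and its quadratic coefficients are $O(H^{-10})$.

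(ii) For each $t\le L+1$ and $e\le\nu$, some rational correction supported on $W_t$ changes $A$ by $-\beta^t\phi_{t,e}$ plus a constant. The polynomial $\phi_{t,e}$ does not depend on $H$ and has degree at most $e$. Its part of degree $e$ is $(-\omega\lambda^{t-1})^e\psi_{t,e}$. The entries of the correction are $O(1)$ for $e=1$, $O(H^6)$ for $e=2$, and polynomially bounded in $H$ for every $e$.

(iii) The correction equal to one on $(J,K]$ and zero elsewhere changes $A$ by $D+d$.

*Proof.* We call the two initial choices branch $J$ and branch $K$, and number the slots from $0$. All estimates below are uniform in $\mathbf v\in[0,1]^\nu$, so they also bound the coefficients of multilinear polynomials.

*Step 1: typical paths.* Suppose that each of the $K-d$ initially good channels is used in every slot until it first fails, except that in branch $J$ the last $D$ of them skip slot $0$. Let $Z_t$ count those that have not failed before slot $t$. Its mean is $\mu_t$ in branch $J$ and $\mu'_t$ in branch $K$. By Hoeffding's inequality, outside an event of negligible probability, $Z_t$ is within $H^6/2$ of its mean for all $t\le L+2$. Call such paths typical.

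On a typical path the reference rule does use these channels in this way. Its width in slot $t$, for $1\le t\le L+1$, is
$$k_t=Z_t+Y_t+r_t .$$
Here $Y_t=O(1)$ counts the channels taken from the queue that have not failed since, and $r_t$ indicates whether $Z_t+Y_t$ is marked. The width $k_t$ is unmarked and lies in the $t$th window of its branch. From slot $L+2$ on, the width is below all windows, and each surviving channel earns $b_*$ per slot.

The $j$th channel of the queue has belief $\omega(1-\sigma^tv_j)$ if it is taken in slot $t$. If the queue runs out, it is continued by channels that failed in slot $0$, for which the same formula holds with $v_j=1$. The outcomes of all channels taken from the queue can be generated by auxiliary random variables independent of $Z=(Z_1,\dots,Z_{L+2})$.

*Step 2: the marks act as independent coins.* Consider corrections whose partial sums are polynomials of bounded degree on each window, with polynomially bounded coefficients. Fix the auxiliary variables and the residue vector of $Z$ modulo $H$. The discounted reward on typical paths, averaged over the slots from $L+2$ on, is then a polynomial in $Z$. It has bounded degree and polynomially bounded coefficients. Using the same formula on all paths causes a negligible error.

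The vector $Z$ is a sum of independent survival vectors, at least $J$ of which have the same law. Under that law every vector $(1,\dots,1,0,\dots,0)$, including zero, has a fixed positive probability. A nontrivial character $\chi$ of $(\mathbb Z/H\mathbb Z)^{L+2}$ takes different values on two of these vectors. Its mean therefore has modulus at most $1-c/H^2$, for a constant $c>0$.

Expand a monomial $f(Z)$ of degree $e$ into $O(N^e)$ products, each involving at most $e$ channels. This gives
$$|\mathbb E f(Z)\chi(Z)|\le O(N^e)\,(1-c/H^2)^{J-e},$$
which is negligible. By Fourier inversion, we may replace the residues of $Z$ by uniform residues independent of everything else, again with negligible error.

After this replacement the $r_t$ are independent Bernoulli variables whose means are the marking densities. They are independent of $Z$ and of the auxiliary variables. The queue is thus taken at the times $\tau_j$ in branch $J$. In branch $K$ it is taken at the times $\tau'_j$, with the rounded densities.

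*Step 3: evaluation.* Take zero correction. If a queue channel of belief $x$ is taken in slot $t$, it contributes $a_{k_t}(x-\lambda)$ to the last term of (2). With probability $x$ it is good, and then it earns a further $\beta b_*/(1-\beta\lambda)$ in expectation, discounted to slot $t$. No other part of the expected reward depends on $\mathbf v$. In particular, the term from the $D$ delayed channels in slot $1$ of branch $J$ does not, because $Y_1=0$ there.

On each window, $a_k=1-O(1/H)$ is affine with slope $O(H^{-10})$. Given the $r_t$, the mean of $Y_t$ is affine in $\mathbf v$. Up to the errors allowed in (i), the nonconstant part of $A$ is therefore
$$-\omega\zeta\sum_{j\le\nu}\bigl(\mathbb Ez^{\tau'_j}-\mathbb Ez^{\tau_j}\bigr)v_j .$$
Now (3) gives (i).

For (ii), consider branch $J$ and put $X=Z_t+r_t$, which is independent of $Y_t$. The map $f\mapsto\mathbb Ef(X+\cdot)$ on polynomials is triangular with unit diagonal. So there is a rational polynomial $f$ of degree $e$, with polynomially bounded coefficients, such that $\mathbb Ef(X+y)=\binom ye$. For $e=1,2$ it equals $\binom{k-\mathbb EX}{e}$ up to a constant.

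Set $\epsilon_k=f(k)-f(k-1)$ on $W_t$. This changes $b_k$ by $f(k)$ plus a constant on $W_t$, by a constant above $W_t$, and not at all below it. The change in $A$ is thus $-\beta^t\phi_{t,e}$ plus a constant, where $\phi_{t,e}=\mathbb E\binom{Y_t}{e}$. Given the $\tau_j$, the variable $Y_t$ is a sum of independent Bernoulli variables with means
$$\lambda^{t-1-\tau_j}\,\omega\,(1-\sigma^{\tau_j}v_j)\qquad(\tau_j<t).$$
Hence $\phi_{t,e}$ is the expectation of their $e$th elementary symmetric polynomial, which has the stated part of degree $e$.

For (iii), on typical paths a width above $J$ occurs only in slot $0$ of branch $K$. ∎

**Lemma 6.** For every sufficiently large $N$ there is $\eta_0>0$ with the following property. Let $G$ be a rational multilinear polynomial with $G(\mathbf 0)=0$ and coefficients at most $\eta_0$ in absolute value. Then some small rational correction gives, exactly,
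$$A(\mathbf v)=-\sum_{j\le d}\gamma_jv_j+G(\mathbf v).\tag{4}$$

*Proof.* By Lemma 3, choose for each $e$ times $t$ for which the $\psi_{t,e}$ form a basis in degree $e$. Use the corresponding corrections from Lemma 5(ii), together with $\theta$ times the correction from Lemma 5(iii). Then (4) is a square rational linear system of size $2^\nu$.

Drop the negligible terms first. The matrix is then block triangular by degree, and it and its inverse are polynomially bounded in $H$. Restoring the negligible terms therefore keeps it invertible and changes the solution negligibly.

Solve for $G=0$, starting with the highest degree. The unknowns with $e\ge3$ are negligible, those with $e=2$ are $O(H^{-10})$, and those with $e=1$ are $O(H^{-1})$. So the resulting correction is $O(1/H)$ on all windows.

To bound $\theta$, keep these window corrections and estimate $A(\mathbf 0)$ at $\theta=0$. Slot $0$ contributes $O(1)$. On typical paths the widths in the two branches differ by at most $D$ in slots $1,\dots,L+2$, and their conditional means do so afterwards. Since $|b_k-b_{k-1}|\le1$, the two terms of (2) each contribute at most $D$ per slot. Hence $|A(\mathbf 0)|\le4\beta D+O(1)$, and
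$$|\theta|\le4\beta+o(1)<\sigma^2/200 .$$

The correction for $G=0$ is thus small with room to spare. For fixed $N$ the solution is affine in $G$, which proves the lemma. ∎

### D. Properties of the decision regions

A sorted belief is *regular* if it consists of $m\le K$ entries $\lambda$, then $m'\le D$ entries $\lambda'$, then at least $n$ low entries, and then entries $\lambda_0$. Regularity is preserved by the reference rule, and also by width $K$ when $m=K-d$. Indeed, at most $D$ entries $\lambda$ go unused, and the last $n$ channels are unused and become low.

**Lemma 7.** Suppose the correction is small and $A(\mathbf 0)=0$. At a regular belief with $m\ne K-d$, the reference rule is optimal. If $m=K-d$, then $V=\max(V_J,V_K)$.

*Proof.* By Lemma 2 it suffices to compare widths, and at every sorted belief
$$\Bigl|V_k-V_{k-1}-(x_k-c_k)-\delta_k\sum_{j<k}(\lambda-x_j)\Bigr|\le\sigma^2/50 .\tag{5}$$
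Let $\mathbf x$ be regular, and let $l<k$ with $l\le m+2D$. For $l<i\le k$ we have $0\le\sum_{j<i}(\lambda-x_j)\le k-l+2D$. Also $\sum_i\delta_i$ and $D\max_i\delta_i$ are $o(1)$. Summing (5) gives
$$\Bigl|V_k-V_l-\sum_{l<j\le k}(x_j-c_j)\Bigr|\le(k-l)\,\sigma^2/20 .\tag{6}$$
Call $x_j-c_j$ the *margin* of position $j$. Every position $j\le k^*$ has margin at least $\sigma^2/8$, so no width below $k^*$ is optimal.

*Case $m\le J$.* No position in $(k^*,J]$ is high. The margin there is at most $-5\sigma^2/8$ at a mark, $3\sigma^2/8$ just after a mark, and $-\sigma^2/8$ elsewhere. Since $k^*$ is unmarked, every initial segment of $(k^*,J]$ has average margin at most $-\sigma^2/8$.

Beyond $J$ the beliefs are at most $\lambda-3\sigma/4$, while every initial segment of $(J,N]$ has average price at least $\lambda-o(1)$. By (6), $k^*$ is optimal. The next belief again has $m\le J$, so $V=V^0$ throughout this case.

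*Case $m>J$.* Here $k^*=J$. The margins are at most $-2\sigma$ on $(J,J+D/2]$, at least $\sigma$ on $(J+D/2,K]$, and at most $-2\sigma$ beyond $K$. So only $J$ and $K$ can be optimal.

Let $\mathbf x^0$ consist of $K-d$ entries $\lambda$ followed by entries $\omega$. From $\mathbf x^0$, both widths lead to $m\le J$ except with negligible probability. Since $A(\mathbf 0)=0$, the difference $V_K(\mathbf x^0)-V_J(\mathbf x^0)$ is negligible. By Lemma 1, $V_K(\mathbf x)-V_J(\mathbf x)$ differs from
$$a_K\sum_{J<j\le K}(x_j-x^0_j)$$
by at most $4\beta\sigma^2\bigl((K-d-m)^++\nu\bigr)$ plus a negligible term. If $m>K-d$, the sum is at least $3\sigma/4-d\sigma^2$, so $K$ is optimal. If $m<K-d$, it is at most $-(K-d-m)\,3\sigma/4+d\sigma^2$, so $J$ is optimal. ∎

Put $U=V-V^0$ on regular beliefs. The reference rule never returns from $m<K-d$ to $m\ge K-d$. Lemma 7 therefore gives
$$U=\begin{cases}0,&m<K-d,\\ \max(0,\ A+\beta\,\mathbb E_KU),&m=K-d,\ m'=0,\\ \beta\,\mathbb E_KU,&m>K-d.\end{cases}\tag{7}$$
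We use the middle line only when all queue beliefs are at most $\omega$, so that $A$ is defined.

Thus the transmitter uses width $K$ as long as fewer than $d$ channels fail per slot. When exactly $d$ fail, it must decide whether to continue or to quit for good. The advantage of continuing is a polynomial of our choice.

## IV. Uncomputability of the Optimal Policy

### A. Encoding a counter machine

We use two classical facts.

- There are disjoint recursively enumerable sets $\mathcal I_1,\mathcal I_3\subset\mathbb N$ such that no decidable set contains $\mathcal I_1$ and avoids $\mathcal I_3$ [15]. In particular, $\mathcal I_1$ is undecidable.
- For every recursively enumerable set there is a two-counter machine that halts from counters $(2^\xi,0)$ exactly when $\xi$ is in the set [14].

Combine machines for $\mathcal I_1$ and $\mathcal I_3$, with start states $1$ and $3$ and a common halting state. Add a state $2$ with two instructions, which move to state $1$ and to state $3$ without changing the counters.

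We store each counter increased by one, so a configuration is a triple $(q,y_1,y_2)$ of positive integers. An instruction fixes the old and new states and the changes in $y_1,y_2$, and may require some $y_i=1$. It applies only if the result is positive. Let $\ell$ be the number of instructions, and set
$$B=14\ell,\qquad d=B+1,\qquad n=2d+8B,\qquad E=20\ell+1 .$$

Divide the first $n$ queue positions into consecutive groups $0,\dots,9$. Groups $0$ and $5$ have size $d$, and the others have size $B$. Suppose the queue has nonincreasing finite ages, so that $v_j=\sigma^{\text{age of }j}$. Let $t_i$ be the age of the last member of group $i$, and put $u_i=\sigma^{t_i}$ and $w=u_9$. A group is *uniform* if its members have equal ages.

Let $h\ge1$ be an integer, to be chosen later. The ages *encode a step* if
$$t_5=t_6+h,\qquad 2t_9=t_1,\tag{8}$$
and the triples
$$(t_1-t_2,\ t_2-t_3,\ t_3-t_4),\qquad(t_6-t_7,\ t_7-t_8,\ t_8-t_9)$$
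satisfy the equations of some instruction, as old and new configuration. The step is *halting* if the new state is the halting state. Call the queue *tame* if groups $1,\dots,9$ are uniform and $t_1\le Et_9$.

**Lemma 8.** There is a rational multilinear polynomial $\Pi(\mathbf v)$ with $\Pi(\mathbf 0)=0$ and the following properties.

(i) Its coefficients have absolute sum at most a constant $\Lambda$ independent of $h$.

(ii) If the queue is not tame, then $\Pi\ge u_1+w^E$.

(iii) If groups $1,\dots,9$ are uniform, then $\Pi=0$ at a nonhalting step, $\Pi<0$ at a halting step, and $\Pi\ge w^E$ otherwise.

*Proof.* Each required equation equates a sum of at most two ages with a sum of at most two ages plus a nonnegative integer. Raising $\sigma$ to both sides and subtracting gives a binomial in the $u_i$. If the equation fails, this binomial has absolute value at least half of its first monomial.

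For each instruction, add the squares of its binomials, including those from (8). If $2t_9\ne t_1$, one binomial has absolute value at least $w^2/2$. Otherwise $u_i\ge w^2$ for all $i\ge1$, and every nonzero binomial has absolute value at least $w^4/2$. Each sum of squares is therefore either zero or at least $w^{10}$.

Let $P_1$ and $P_2$ be the products of these sums over the nonhalting and the halting instructions. They cannot both vanish. Put
$$P=P_1\,(P_2-w^{10\ell}/2).$$
Then $P=0$ at a nonhalting step, $P<0$ at a halting step, and $P\ge2w^E$ otherwise. The degree of $P$ in each variable is at most $B$.

Obtain a multilinear $\tilde P$ by replacing each power $u_i^e$ by the product of the last $e$ variables of group $i$. Let $S$ be the sum, over groups $1,\dots,9$, of the last variable minus the first. For some integer $\Gamma$ independent of $h$ we have $P_1\le\Gamma$ and $|\tilde P-P|\le\Gamma S$. Define
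$$\Pi=\tilde P+(3\Gamma+4)S .$$
Properties (i) and (iii) follow.

For (ii), suppose first that $t_1>Et_9$. Then no step is encoded, and $\Pi\ge2w^E\ge u_1+w^E$. Suppose next that one of the groups $1,\dots,9$ is not uniform. Then $S\ge u_1/2$, so $\Pi\ge P+(\Gamma+2)u_1$. Either $P\ge2w^E$, or else $u_1=w^2$ and $P\ge-\Gamma u_1$. Both cases give (ii). ∎

We now fix the system, in the following order.

1. Take a rational $0<\sigma\le\sigma_0:=1/(100\nu)$.
2. Take a rational $\beta>0$ small enough for Section III and for
$$\beta^{1/(2E)}<\sigma^E/(2+2\Lambda).\tag{9}$$
3. Take $N$ large, and a rational $\eta>0$ with $2\eta(1+\Lambda)\le\min(\eta_0,\sigma^2)$.
4. With $\gamma=\sum_{j\le d}\gamma_j$, take $h$ so large that $\gamma\sigma^h\le\eta$.

Lemmas 4 and 6 give a rational admissible table with
$$A=-\sum_{j\le d}\gamma_jv_j+\gamma\sigma^hu_1-\eta\,\Pi .\tag{10}$$
The first two terms cancel when group $0$ is uniform and $t_0=t_1+h$.

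### B. Undecidability of the decision regions

A *test* is a regular belief with $m=K-d$ whose other $\nu$ channels have finite ages, the last of them equal to $1$. A test is *well formed* if

- all ten groups are uniform, with strictly decreasing ages;
- $t_0=t_1+h$;
- the last $d$ channels have age $1$.

It is *legal* if, in addition, its ages encode a step.

**Lemma 9.** At every test, $0\le U\le\sigma^2$. We have $U=0$ at tests that are not tame, and at well-formed tests that are not legal. At a legal test, $U>0$ if and only if its step is halting or can be continued to a halting step.

*Proof.* From a test $s$, use width $K$ until the first time $\tau\ge1$ at which $m\le K-d$. If then $m=K-d$, call the resulting test $s'$. Otherwise set $U(s')=0$. By (7),
$$U(s)=\max\bigl(0,\ A(s)+\mathbb E[\beta^\tau U(s')]\bigr).\tag{11}$$
This equation is a contraction, so $U$ is the limit of its iterates from zero. By (10), all iterates lie in $[0,2\eta(1+\Lambda)]$.

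Write down the queue of $s$, followed by the later failures in order of time. The queue of $s'$ consists of the last $\nu$ entries of this sequence. The last slot adds $d$ entries. Each earlier slot adds at most $B$, for a total that we call $F$. Position $i$ of $s'$ is position $i+F+d$ of the sequence.

Suppose $s'$ is tame. Its group $5$ has $d>B$ equal ages, so it contains no new failure. Hence $F\le4B$. Group $1$ of $s'$ then comes from the first $n$ positions of $s$, so $t_1(s')\ge t_9(s)$. Position $n$ of $s'$ is either a new failure or the last entry of $s$, so $t_9(s')\le\tau+1$. Therefore
$$t_9(s)\le t_1(s')\le E\,t_9(s')\le2E\tau .$$
If an iterate vanishes at all tests that are not tame, it follows from (9) that its continuation term at any test $s$ is at most
$$2\eta(1+\Lambda)\,\beta^{t_9(s)/(2E)}<\eta\,w(s)^E .\tag{12}$$

At a test that is not tame, (10) and Lemma 8(ii) give $A\le-\eta w^E$. By induction all iterates vanish there, and so does $U$. Thus (12) holds for $U$. At a well-formed test $A=-\eta\Pi$. If the test is not legal, Lemma 8(iii) and (12) again give $U=0$.

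Now let $s$ be legal and $s'$ tame. Group $5$ of $s'$ lies in the queue of $s$, after group $5$ of $s$. The only $d$ equal ages there are the last $d$ entries, so $F=4B$. Groups $0,\dots,4$ of $s'$ are therefore groups $5,\dots,9$ of $s$. Groups $6,\dots,9$ of $s'$ are four blocks of $B$ failures in distinct slots.

Hence $s'$ is well formed, and its old configuration is the new configuration of $s$. It contributes to (11) only if it encodes a next step of the machine. Conversely, each next step is encoded by a legal $s'$ reached with positive probability. To see this, place the four blocks at the required distances, and then $d$ failures at the time when $2t_9=t_1$.

At legal tests $A\ge0$, with strict inequality exactly at halting steps. Iterating (11) proves the last claim. ∎

**Theorem 1.** There is $\sigma_0>0$ with the following property. Let $\sigma\in(0,\sigma_0]$ be rational, $\lambda_1=1/4$ and $\lambda_0=1/4-\sigma$. For every sufficiently small rational $\beta>0$, and then every sufficiently large $N$, there are a rational admissible table and an action $\alpha$ for which both of the following problems are undecidable:

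(a) given a rational belief $\mathbf p$, decide whether $\mathbf p\in\Phi_\alpha$;

(b) given a rational belief $\mathbf p$ and a rational $\vartheta$, decide whether $V(\mathbf p)>\vartheta$.

This holds even if every coordinate of $\mathbf p$ is $\lambda_1$ or $T^t(0)$ for some $t\ge1$.

*Proof.* Use the system fixed above, and let $\alpha$ select the first $J$ channels. Given $\xi$, compute a legal test $s$ that encodes the step
$$(2,\ 2^\xi+1,\ 1)\to(1,\ 2^\xi+1,\ 1).$$
The number $V_J(s)=V^0(s)$ is a computable rational, and $V(s)=V_J(s)+U(s)$. By Lemma 9, $U(s)>0$ exactly when $\xi\in\mathcal I_1$. ∎

### C. No optimal policy is computable

Theorem 1 leaves open whether a policy could avoid the undecidable question by breaking ties suitably. The next theorem excludes this.

**Theorem 2.** For the systems constructed for Theorem 1, there are two distinct actions $\alpha_1,\alpha_3$ and a computable sequence of rational beliefs $\mathbf p^\xi$ such that $\alpha_i$ is the only optimal action at $\mathbf p^\xi$ whenever $\xi\in\mathcal I_i$. Consequently these systems have no computable optimal policy.

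*Proof.* Let $\alpha_1$ select the first $K$ channels and $\alpha_3$ the first $K-1$. The first $K-1$ beliefs will be nonincreasing and will lie in $[\lambda+2\sigma,\lambda+3\sigma]$.

The other $n+1$ channels have finite ages. The first $3B+1$ of them have distinct decreasing ages, larger than all the others. They are followed by uniform groups $0,\dots,6$ of the usual sizes, with
$$t_6=1,\qquad t_5=t_6+h,\qquad t_4=t_5+1,\qquad t_0=t_1+h,$$
and with old configuration $(2,2^\xi+1,1)$.

*Only $\alpha_1$ and $\alpha_3$ can be optimal.* For $k\le K-1$, (5) and $k\delta_k\le\frac12+o(1)$ give
$$V_k-V_{k-1}\ge\sigma/4+\lambda-c_k .$$
Every sum of $\lambda-c_k$ over an interval $(l,K-1]$ is nonnegative. So $K-1$ is strictly better than every smaller width. For $k>K$, (5) gives $V_k<V_{k-1}$. Finally, $p_{K-1}>p_K>p_{K+1}$, so Lemma 2 determines the actions of widths $K-1$ and $K$ uniquely.

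*The continuation values.* After either action the belief is regular. Consider the first test reached, and suppose that $U>0$ there, so that the test is tame. As in Lemma 9, its queue is the end of the sequence formed by the initial list and the later failures.

Its group $5$ consists of $d$ equal ages followed by exactly $4B+d$ entries. Before the last slot, at most $B$ channels fail in each slot. So this group must be the initial group $0$ or the initial group $5$. The initial group $0$ is already followed by $5B+d$ entries, so it is the initial group $5$. Hence exactly $3B+d$ failures have occurred: three blocks of size $B$, and then a block of size $d$.

The test is therefore well formed, and by Lemma 9 it is legal. It is one of two tests $s_1$ and $s_3$, which encode the moves to states $1$ and $3$. Each corresponds to exactly one sequence of failure counts. Moreover, $U(s_i)>0$ exactly when $\xi\in\mathcal I_i$.

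Reaching $s_1$ requires $B$ failures in slot $0$. Under $\alpha_1$, the sequence leading to $s_1$ has positive probability. Under $\alpha_3$, these $B$ failures give $m=K-1-B=K-d$ at once, so $s_1$ cannot be the first test.

Reaching $s_3$ requires no failures in slots $0$ and $1$. With $Q=\prod_{j<K}p_j$, this has probability $Q\,p_K\lambda^K$ under $\alpha_1$ and $Q\,T(p_K)\lambda^{K-1}$ under $\alpha_3$. The second is larger, because $T(p_K)\ge p_K>0$. After these two slots the beliefs under the two actions agree. Therefore
$$V_K-V_{K-1}=(V_K^0-V^0_{K-1})+\kappa_1U(s_1)-\kappa_3U(s_3),\qquad0<\kappa_1,\kappa_3\le1 .\tag{13}$$

*Cancelling the first term.* Let $\bar p$ be the mean of the first $K-1$ beliefs. The belief $p_K$ is low, $c_K=\lambda-2\sigma$, and $(K-1)\delta_K=\frac12+o(1)$. By (5), (13) and $U\le\sigma^2$,
$$\Bigl|V_K^0-V_{K-1}^0-\tfrac54\sigma+\tfrac12(\bar p-\lambda)\Bigr|\le3\sigma^2 .$$
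So $V_K^0-V_{K-1}^0$ is positive when the first $K-1$ beliefs all equal $\lambda+2\sigma$, and negative when they all equal $\lambda+3\sigma$.

Raise these beliefs one at a time, starting with the first. On each segment of this path, $V_K^0-V^0_{K-1}$ is an affine function with computable rational coefficients. We can therefore compute a rational point where it vanishes. Call this point $\mathbf p^\xi$.

The sets $\mathcal I_1$ and $\mathcal I_3$ are disjoint. By (13), $V_K>V_{K-1}$ at $\mathbf p^\xi$ for $\xi\in\mathcal I_1$, and $V_K<V_{K-1}$ for $\xi\in\mathcal I_3$. For a computable optimal policy, the set of $\xi$ at which it returns $\alpha_1$ would be decidable, contain $\mathcal I_1$ and avoid $\mathcal I_3$. No such set exists. ∎

## V. Consequences for Thresholds and Linear Programming

The papers [1]–[3] describe optimal policies by thresholds and compute them by linear programming. For our systems neither method can be exact.

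**Corollary 1.** For the systems constructed for Theorem 1, the following hold.

(a) Some decision region is not a finite Boolean combination of polynomial inequalities with real algebraic coefficients.

(b) No finite family of deterministic finite-state controllers contains an optimal controller for every initial belief.

(c) No terminating procedure that constructs and solves finite rational linear programs returns an optimal action for every rational belief.

*Proof.* A description as in (a) would decide problem (a) of Theorem 1. A family as in (b) would make $V$ the maximum of finitely many rational multilinear polynomials, which would decide problem (b). Part (c) is a special case of Theorem 2. ∎

*Remark.* Lemma 1 of [1] asserts that $V_\alpha$ is affine in every coordinate, which would suggest a simple description for all $N$. This is true for used channels but false for unused ones, and we have not relied on it.

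In our systems, suppose all beliefs are at most $\omega$. By Lemma 2,
$$V_k-V_0\le k\bigl(b_k/k-a_k(\lambda-\omega)+2\beta\sigma\bigr)<0\qquad(k\ge1).$$
So it is optimal to stay idle forever, and $V=0$. The value of the idle action at $(p_1,0,\dots,0)$ therefore vanishes for $0\le p_1\le\omega$. At $p_1=1$ it is at least $\beta b_1>0$, so it is not affine in $p_1$.

## VI. Conclusion

We have shown that equal-split power allocation over identical, ergodic, positively correlated Gilbert-Elliott channels has no exact algorithmic solution in general. The obstruction appears in fixed rational systems that meet every assumption of [1]. It persists although the channel memory and the discount factor are small and every optimal action uses the best channels.

The results have the following limits.

- The number of channels is very large.
- The table is tuned exactly, and we do not claim that it comes from a concave rate-power curve.
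- Theorem 2 concerns policies on the whole belief cube. Its hard beliefs have coordinates above $\lambda_1$, so they occur only as initial conditions, whereas those of Theorem 1 use only values that feedback produces.
- Value iteration still gives an $\varepsilon$-optimal policy for every $\varepsilon>0$.

It would be interesting to find the smallest $N$ for which uncomputability occurs, and to determine whether it can occur for Shannon rates or from the stationary initial belief.
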